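# THE PRICE OF THE SMITH SET IN STABLE LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Payoff-based leaderboards score each model against a shared distribution of opponents. Quantal response equilibrium (QRE) makes this distribution Lipschitz in the comparison matrix, but leaves weight on models outside the Smith set. We determine how much stability any rule must give up to remove that weight. Suppose that, among $M$ models, the distribution must be supported on every group that beats all outsiders by a margin of at least $g$. The optimal Lipschitz constant, from the maximum-entry norm to $\ell_1$, is $(1+o(1))\log\log M/g$ as $M\to\infty$. QRE needs order $\log M/g$ even to guarantee such a group half of the mass. We attain the optimum with an explicit rule whose scores are exactly unchanged by entrants that lose to every incumbent by at least $g$. For $g\le1/2$, the doubly logarithmic order is already necessary on Bradley–Terry matrices. On general matrices, it remains necessary when only the scores must be stable. In the same range of $g$, requiring support on the $k$-kings at tolerance $g$ costs $\Theta((\log M/k+\log\log M)/g)$, which covers every case from the uncovered set to the Smith set. We also sharpen QRE's Condorcet temperature to $g/W((M-2)/e)$, where $W$ is the Lambert function, and show that this threshold is exact for small margins.

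## 1 INTRODUCTION

A preference leaderboard should ignore clearly inferior entrants, and it should move little when its comparisons are slightly misestimated. Anonymous (2026) balances these goals with QRE, which scores models against an entropy-regularized equilibrium. At temperature $\tau$, that work bounds the sensitivity of the opponent distribution by $1/\tau$. It also shows that a Condorcet winner with margin $g$ ranks first if $\tau<g^2/(\|A\|_{\max}\log M)$, and that weak entrants have a small effect. Recovering the structure of the Smith set, the smallest group that beats every outsider, is left open.

These are sufficient conditions for one rule. They do not tell us which costs come from the analysis, which come from entropy, and which are unavoidable. This paper asks: *How stable can a leaderboard be if its opponents must come from the Smith set?*

Part of the cost comes from the analysis, since the correct Condorcet temperature is linear in $g$. Another part comes from entropy. QRE lets many weak models outweigh one strong model, so it must run at temperature $O(g/\log M)$ to concentrate on the Smith set.

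The unavoidable part has an exponentially smaller dependence on $M$. Dominant groups are nested, and groups of similar size can be averaged at little cost. A rule therefore only has to choose among about $\log_2M$ *sizes*. Making this choice stably costs $\log\log M/g$, and we show that no rule can avoid it.

Our contributions are: **(i) Sharp guarantees for QRE.** We improve its Condorcet temperature, give a matching example, and find the exact temperature at which it concentrates on dominant groups (Section 3). **(ii) A more stable rule with exact guarantees.** We construct a rule that is exactly Smith efficient and exactly independent of weak entrants at margin $g$, with sensitivity $(1+o(1))\log\log M/g$ (Section 4). **(iii) Matching lower bounds.** We prove that this leading constant is optimal for lotteries. For $g\le1/2$, we also determine the optimal order for lotteries and for scores across the entire hierarchy of $k$-kings (Section 5).

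### 1.1 Related Work

**Probabilistic social choice and ranking.** Maximal lotteries (Fishburn, 1984) and the Smith random ballot (Molnar, 2026) are supported on the Smith set, but jump when a majority changes sign. QRE (McKelvey & Palfrey, 1995) is continuous, and Anonymous (2026) provides the quantitative guarantees that we improve. Alqithami (2026) constructs Lipschitz membership scores for the top cycle and uncovered set. Those scores are not required to form a distribution, which is the constraint behind our lower bounds. Brill et al. (2020) give background on $k$-kings.

**Stable selection.** The closest technical work is Epasto et al. (2020). They show that selecting an $\varepsilon$-approximate maximizer among $d$ numbers has optimal $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Theta(\log d/\varepsilon)$. Our lottery bound for $k=2$ is essentially their result, and Lemma 3 is a version of their lower bound with the constants we need. Our contribution is to show that Smith efficiency has the cost of selecting among only about $\log M$ options, and to treat general $k$ and payoff scores. Samakhoana & Grimmer (2025) and Goldberg et al. (2026) study related trade-offs for numerical inputs.

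**Private voting.** Li et al. (2022) and Hillebrand et al. (2026) study Condorcet guarantees under differential privacy, which concerns changes to one ballot. We study entrywise error in the comparison matrix.

**Proof techniques.** Our construction borrows sequential stopping from the sparse vector technique (Dwork & Roth, 2014), random thresholds from Lipschitz algorithm design (Kumabe & Yoshida, 2023), and a ball-growing argument (Leighton & Rao, 1999). The lower bounds use standard symmetrization and a sign-correlation argument in the style of fingerprinting (Bun et al., 2014).

## 2 PROBLEM SETTING AND BACKGROUND

**Setup.** A margin matrix is an antisymmetric $A\in[-1,1]^{M\times M}$, with $M\ge2$. A *rule* assigns to each $A$ a lottery $p(A)\in\Delta_M$ and ranks models by the scores $s(A)=Ap(A)$. Its lottery and score sensitivities are

$$L_p=\sup_{A\ne B}\frac{\|p(A)-p(B)\|_1}{\|A-B\|_{\max}},\qquad L_s=\sup_{A\ne B}\frac{\|s(A)-s(B)\|_\infty}{\|A-B\|_{\max}}.$$

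The triangle inequality gives $L_s\le1+L_p$. If a matrix is estimated with entrywise error at most $\varepsilon$, every score gap larger than $2L_s\varepsilon$ has the correct sign. Logarithms are natural unless a base is shown.

**Desired ranking behavior.** Fix $g\in(0,1]$. A nonempty set $S$ is *$g$-dominant* if $A_{ij}\ge g$ for all $i\in S$ and $j\notin S$. These sets are nested and include $[M]$. A positive margin is needed because a continuous lottery cannot always select the winner between two almost tied models.

*Smith efficiency:* A rule is $(g,\delta)$-Smith efficient if it always gives every $g$-dominant set mass at least $1-\delta$. In particular, this applies to the Smith set (Smith, 1973) whenever that set wins by at least $g$.

*Independence of weak entrants:* A rule defined for all pools of at most $M$ models has this property if, whenever $S$ is $g$-dominant, $p(A)$ equals the lottery of the submatrix $A_S$ extended by zeros.

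*King efficiency:* Draw an edge $i\to j$ when $A_{ij}>-g$. A model is a *$k$-king at tolerance $g$* if it reaches every model in at most $k$ steps. A rule is $(k,g,\delta)$-efficient if it always gives these models mass at least $1-\delta$.

No edge enters a $g$-dominant set from outside. Conversely, the models unreachable from a given model form a $g$-dominant set, if there are any. Hence $k=M-1$ gives exactly Smith efficiency, and smaller $k$ gives a stronger requirement. When every off-diagonal margin has magnitude at least $g$, the 2-kings form the classical uncovered set.

**QRE and Bradley–Terry.** The QRE lottery is the unique solution of $p=\operatorname{softmax}(Ap/\tau)$, and it satisfies $L_p\le1/\tau$ (Anonymous, 2026, Appendix C.1 and Theorem 3). A Bradley–Terry (BT) matrix has entries $A_{ij}=\tanh((r_i-r_j)/2)$ for arbitrary real ratings $r$.

## 3 RANKING WITH QRE

We first determine how far the guarantees improve without changing the rule. Let $W$ be the Lambert function, defined for $x\ge0$ by $W(x)e^{W(x)}=x$.

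**Theorem 1 (Sharp temperatures for QRE).** *Fix $g\in(0,1]$ and $\tau>0$.*

(i) Leader. *If $S$ is $g$-dominant with $n\ge1$ outsiders and $\tau W((n-1)/e)<g$, then every QRE leader belongs to $S$. For $M\ge3$, a Condorcet winner with margin at least $g$ therefore ranks strictly first whenever*

$$\tau<g/W_M,\qquad W_M:=W((M-2)/e).$$

(ii) Matching example. *If $M\ge3$ and $g/W_M\le\tau\le1/(2+W_M)$, some matrix has a Condorcet winner with margin $g$ that does not rank strictly first.*

(iii) Concentration. *For $\delta\in(0,1)$, QRE is $(g,\delta)$-Smith efficient if and only if*

$$g/\tau\ge\log\big((M-1)(1-\delta)/\delta\big).$$

*If this holds with $\delta\le1/2$ and $M$ exceeds an absolute constant, then $\min\{L_p,L_s\}\ge\log(M-1)/(9g)$.*

The threshold in (i) is thus exact whenever $g\le W_M/(2+W_M)$. For $M=30$, $g=.02$ and $\|A\|_{\max}=.5$, it is about 48 times the earlier sufficient temperature. Part (iii) shows that no better analysis can remove $\log M$ from Smith-efficient QRE. The proofs are in Appendix A.

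## 4 RANKING FROM SHORTLISTS

We now replace the equilibrium by a mixture of uniform distributions on shortlists. The rule examines small shortlists first and stops with a probability that increases with their margin. Its parameters are $g$, a ratio $R\ge1$, and an upper bound $M$ on the size of the pool.

**Constants.** Let $K=\lfloor\log_2M\rfloor+1$, and define $\beta>0$ by $\sinh^2(\beta/2)=4K\log K$. Set

$$\Lambda=\beta\sqrt{1+1/\log K},\qquad C=4(1+\log4R),\qquad h=\frac g2\cdot\frac{\sqrt C}{\sqrt\Lambda+\sqrt C}.$$

Then $0<2h<g$ and $\Lambda=\log K+\log\log K+O(1)$.

**Shortlists.** For $\theta\in(0,g]$ and an integer $m\ge1$, define

$$d_\theta(i)=|\{j:A_{ij}<\theta\}|,\qquad T(\theta,m)=\{i:d_\theta(i)\le m\}.$$

The count $d_\theta(i)$ includes $i$ itself. Call $m$ *$\theta$-admissible* if $|T(\theta,m)|\ge m/R$. Lowering $\theta$ preserves admissibility, and the size of the whole pool is always $g$-admissible.

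**Choosing a size band.** For $a\in[K]$, band $a$ consists of the integers $2^{a-1}\le m<2^a$. Let $\gamma_a$ be the supremum of the $\theta\in(0,g]$ at which this band contains an admissible integer, or zero if there is no such $\theta$. Set

$$u_a=\frac{(\gamma_a-2h)_+}{g-2h},\qquad \phi_a=2\arctan\frac{\sinh(\beta u_a/2)}{\sinh(\beta/2)},\qquad w_a=\sin^2\phi_a\prod_{c<a}\cos^2\phi_c.\tag{1}$$

On reaching band $a$, the rule stops with probability $\sin^2\phi_a$. Some band has $\gamma_a=g$ and stops with certainty, so the weights $w_a$ sum to one.

**Choosing opponents within a band.** If $\gamma_a>2h$, let $m_a(\theta)$ be the smallest $\theta$-admissible integer in band $a$, for $0<\theta\le2h$. Writing $U(Q)$ for the uniform distribution on $Q$, define the *shortlist rule* by

$$Q_a(t)=T\big(h-t,\,m_a(h+t)\big),\qquad q_a=\frac1h\int_0^hU(Q_a(t))\,dt,\qquad p(A)=\sum_{a:\,w_a>0}w_aq_a.\tag{2}$$

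Each integrand has $O(M^2)$ constant pieces, so the integrals are finite sums.

**Theorem 2 (Guarantees of the shortlist rule).** *For every $M\ge2$, $g\in(0,1]$ and $R\ge1$, the following hold on pools of at most $M$ models.*

(i) Smith efficiency and independence. *The rule is $(g,0)$-Smith efficient and independent of weak entrants. If $S$ is $g$-dominant, its members keep the scores they have in $A_S$, every outsider scores at most $-g$, and every leader belongs to $S$.*

(ii) King efficiency. *The rule is $(k,g,0)$-efficient whenever $k\ge2$ and $R^{k-1}\ge M$.*

(iii) Stability. *The rule satisfies $L_p\le(\sqrt\Lambda+\sqrt C)^2/g$. For fixed $R$, this bound is $(1+o(1))\log\log M/g$.*

Part (i) makes robustness to insertion exact: entrants that lose to every incumbent by at least $g$ change no incumbent score. It also gives a Condorcet winner with margin at least $g$ all of the mass. The proofs are in Appendix B.

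## 5 LIMITS ON EVERY RULE

### 5.1 How stable can a Smith-efficient rule be?

The following bounds assume no symmetry, monotonicity, or equilibrium structure. Each $o(1)$ depends only on $M$, and $M_0$ denotes an absolute constant. The proofs are in Appendix C.

**Theorem 3 (Price of Smith efficiency).** *Let $g\in(0,1]$ and $\delta\in[0,1)$, and consider any $(g,\delta)$-Smith efficient rule.*

(i) Lotteries. *$L_p\ge(1-\delta-o(1))\log\log M/g$.*

(ii) BT inputs. *If $g<1$, then $L_p\ge(1-\delta-o(1))\log\log M/(2\operatorname{artanh}g)$, even when efficiency and sensitivity are evaluated only on BT matrices.*

(iii) Scores. *If $g\le1/2$, $\delta\le1/6$ and $M\ge M_0$, then $L_s\ge\log\log M/(16g)$.*

Part (i) matches Theorem 2, including its leading constant. Part (ii) shows that the cost persists without cycles and with logit matrices of rank at most two. Part (iii) applies even to discontinuous lotteries, so a rule cannot hide its instability in directions that leave the scores unchanged.

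### 5.2 What do stronger guarantees cost?

A member of the Smith set may reach a rival only through a long chain of wins. Bounding the length of that chain adds a second term.

**Theorem 4 (Price of king efficiency).**

(i) Optimal order. *Let $M\ge M_0$, $2\le k\le M-1$, $0<g\le1/2$ and $0\le\delta\le1/6$. Over $(k,g,\delta)$-efficient rules, both $\inf L_p$ and $\inf L_s$ equal, up to absolute constants,*

$$\frac1g\left(\frac{\log M}{k}+\log\log M\right).$$

(ii) Leading constant. *Let $g\in(0,1]$ and $\delta\in[0,1)$. If $k=k(M)\le M-1$ satisfies $k\log\log M/\log M\to\infty$, then*

$$\inf L_p=(1-\delta+o(1))\frac{\log\log M}{g}.$$

In particular, chains of length $\lceil\log M\rceil$ can be guaranteed at no extra first-order cost. Table 1 collects the results.

**Table 1: Optimal lottery sensitivity for exact guarantees at margin $g\le1/2$, as $M\to\infty$.** The elementary first row is proved in Appendix C.6.

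| Guarantee | Optimal $L_p$ |
|---|---|
| All mass on a Condorcet winner | between $1/g$ and $2/g$ |
| Smith efficiency | $(1+o(1))\log\log M/g$ |
| Smith efficiency and independence of weak entrants | $(1+o(1))\log\log M/g$ |
| Support on $k$-kings | $\Theta((\log M/k+\log\log M)/g)$ |
| Support on 2-kings | $\Theta(\log M/g)$ |

## 6 CONCLUSION

At margin $g$, the optimal sensitivity of a Smith-efficient lottery is asymptotically $\log\log M/g$, whereas QRE needs order $\log M/g$ even for an approximate guarantee. Exact independence of weak entrants adds nothing to the leading constant. Requiring support on 2-kings restores the logarithmic cost.

These results are worst-case, and we report no experiments. With a few dozen models, our explicit bound is larger than QRE's bound at moderate $\delta$, so the benefit at that size is exactness. We do not claim that the shortlist rule is clone consistent, approximates a maximal lottery, or ranks every Smith member above every outsider. Our lower bounds concern rules whose opponents come mostly from dominant sets. The optimal score sensitivity when only the leader must come from them remains open.

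## A QRE: PROOF OF THEOREM 1

**Step 1 (compare conditional averages).** Let $S$ be $g$-dominant with $n\ge1$ outsiders. Write $P=p(S)$, and let $x$ and $y$ be $p$ conditioned on $S$ and on its complement. Antisymmetry gives $x^\top s=(1-P)x^\top Ay$ and $y^\top s=-Px^\top Ay$. Therefore

$$x^\top s-y^\top s=x^\top Ay\ge g.\tag{3}$$

**Step 2 (bound the best outsider).** We use a standard bound on softmax regret. For an outsider $j$, put $z_j=(\max_{l\notin S}s_l-s_j)/\tau$, so that $y_j\propto e^{-z_j}$. Let $v=W((n-1)/e)$. One $z_j$ is zero, and $(z-v)e^{-z}\le e^{-1-v}$ for every $z$. Hence

$$\sum_{j\notin S}(z_j-v)e^{-z_j}\le-v+(n-1)e^{-1-v}=0.$$

It follows that $\max_{j\notin S}s_j\le y^\top s+\tau v$. If $\tau v<g$, equation (3) makes this smaller than $x^\top s\le\max_{i\in S}s_i$. This proves (i).

**Step 3 (construct the matching example).** Put $v=W_M$, $\omega=e^{g/\tau-v}\le1$ and $Z=1+v+\omega$. Let $c$ beat every rival by $g$. Let $j$ beat the remaining $M-2$ models by $\tau Z\le1$, and let those models tie with one another.

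Give $c$ mass $\omega/Z$, give $j$ mass $1/Z$, and spread $v/Z$ uniformly over the rest. For each remaining model $l$, direct substitution gives

$$s_j-s_c=\tau v-g,\qquad s_j-s_l=\tau(1+v).$$

These equal $\tau\log(p_j/p_c)$ and $\tau\log(p_j/p_l)$, since $v/(M-2)=e^{-1-v}$. This lottery is therefore the QRE, and $s_j\ge s_c$. This proves (ii).

**Step 4 (find the concentration threshold).** Let $\operatorname{Ent}$ denote Shannon entropy. Substituting $s_i=\tau\log p_i+\text{constant}$ into (3) gives

$$\log\frac P{1-P}\ge\frac g\tau+\operatorname{Ent}(x)-\operatorname{Ent}(y)\ge\frac g\tau-\log n.\tag{4}$$

Equality holds with $n=M-1$ when one model beats all others by $g$ and the others tie. This proves the equivalence in (iii).

**Step 5 (bound the sensitivities).** Take two groups $X,Y$ of equal size and one or two further models, according to the parity of $M$. The further models lose to $X$ by $1/2$ and to $Y$ by $1$. Let $X$ beat $Y$ by $t\in\{0,\tau\}$, and set all other margins to zero.

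By (4), the further models have total mass $\mu\le2e^{-1/(2\tau)}$. The equilibrium equation gives

$$\tau\log\frac{p(X)}{p(Y)}=t(1-\mu)-\frac\mu2.$$

Put $D=p(X)-p(Y)$. As $\tau\to0$, uniformly in $M$, $D$ tends to $0$ when $t=0$ and to $\tanh(1/2)$ when $t=\tau$. Each further model has score $-3(1-\mu)/4+D/4$. Since $\tanh(1/2)/4>1/9$, both sensitivities are at least $1/(9\tau)$ once $\tau$ is below an absolute constant. For $\delta\le1/2$, Step 4 forces $\tau\le g/\log(M-1)$, which completes (iii). □

## B THE SHORTLIST RULE: STATEMENTS AND PROOFS

### B.1 Stability of the band weights

**Lemma 1 (Stopping weights).** *The map $u\mapsto w$ in (1) satisfies $\|w(u)-w(u')\|_1\le\Lambda\|u-u'\|_\infty$ on $[0,1]^K$.*

*Proof.* **Step 1 (take square roots).** Put $\psi_a=\sin\phi_a\prod_{c<a}\cos\phi_c$ for $a\le K$, and $\psi_{K+1}=\prod_{c\le K}\cos\phi_c$. This is a unit vector in spherical coordinates. Along the segment from $u$ to $u'$,

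$$\|\dot\psi\|_2^2=\sum_{a\le K}\dot\phi_a^{\,2}\prod_{c<a}\cos^2\phi_c.$$

This identity follows by induction from $\psi=(\sin\phi_1,\cos\phi_1\,\tilde\psi)$ with $\|\tilde\psi\|_2=1$.

**Step 2 (bound each derivative).** Write $t_a=\tan(\phi_a/2)$ and $\kappa=\sinh^{-2}(\beta/2)$. Then $\dot t_a^{\,2}=\frac{\beta^2}4(t_a^2+\kappa)\dot u_a^2$, and therefore

$$\dot\phi_a^{\,2}=\frac{4\dot t_a^{\,2}}{(1+t_a^2)^2}\le\frac{\beta^2}4(\sin^2\phi_a+4\kappa)\dot u_a^2.$$

**Step 3 (sum and integrate).** Since $w_a=\psi_a^2$ and $\sum_aw_a\le1$, Cauchy–Schwarz gives

$$\|\dot w\|_1\le2\|\dot\psi\|_2\le\beta\sqrt{1+4\kappa K}\,\|\dot u\|_\infty=\Lambda\|\dot u\|_\infty.$$

Integrating along the segment proves the claim. □

### B.2 Stability within a band

Let $\varepsilon=\|A-B\|_{\max}$. If $B_{ij}<\theta-\varepsilon$, then $A_{ij}<\theta$. Thus, for $\theta>\varepsilon$,

$$T^A(\theta,m)\subseteq T^B(\theta-\varepsilon,m),\tag{5}$$

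and the same holds with $A$ and $B$ exchanged. In particular, $|\gamma_a(A)-\gamma_a(B)|\le\varepsilon$.

**Lemma 2 (Averaging nested shortlists).** *If $\gamma_a(A)>2h$ and $\gamma_a(B)>2h$, then $\|q_a^A-q_a^B\|_1\le C\varepsilon/(2h)$.*

*Proof.* We omit the subscript $a$. The claim is immediate for $\varepsilon\ge h$, since $C\ge4$, so assume $\varepsilon<h$.

**Step 1 (bound the sizes).** Let $T=T(\theta,m)$. Every member of $T$, and every unordered pair in $T$, contributes at least one to $\sum_{i\in T}d_\theta(i)$. Hence $|T|+\binom{|T|}2\le m|T|$, which gives $|T|<2m$.

Also, $Q(t)$ contains $T(h+t,m(h+t))$, whose size is at least $m(h+t)/R$. Consequently $Q(t)$ is nonempty and

$$f(t):=\log\frac{R\,|Q(t)|}{2^{a-1}}\in[0,\log4R].$$

Exchanging $A$ and $B$ if necessary, assume $\int_0^hf^B\le\int_0^hf^A$.

**Step 2 (interleave the shortlists).** Let $0<t<h-\varepsilon$. By (5), an integer that is $(h+t+\varepsilon)$-admissible for $B$ is $(h+t)$-admissible for $A$. Thus $m^A(h+t)\le m^B(h+t+\varepsilon)$. A second application of (5) gives

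$$Q^A(t)\subseteq Q^B(t+\varepsilon).$$

**Step 3 (integrate).** Nonempty sets $X\subseteq Y$ satisfy

$$\|U(X)-U(Y)\|_1=2(1-|X|/|Y|)\le2\log(|Y|/|X|).$$

Pair $t$ in the integral for $A$ with $t+\varepsilon$ in the integral for $B$. The two unpaired intervals contribute at most $2\varepsilon$, so

$$h\|q^A-q^B\|_1\le2\varepsilon+2\left(\int_\varepsilon^hf^B-\int_0^{h-\varepsilon}f^A\right)\le2\varepsilon+2\int_{h-\varepsilon}^hf^A\le2\varepsilon(1+\log4R).\qquad\square$$

### B.3 Proof of Theorem 2

**Step 1 (an admissible size cuts off the rule).** Suppose $m^\star\le M$ is $g$-admissible. Its band has $\gamma_a=g$, so every later band has weight zero. Within that band, $m_a(\theta)\le m^\star$, and earlier bands contain only smaller integers.

The lottery is therefore determined by the sets $T(\theta,m)$ with $\theta\in(0,g]$ and $m\le m^\star$. It is also supported on their union.

**Step 2 (remove weak entrants).** Let $S$ be $g$-dominant and $\theta\in(0,g]$. For $i\in S$, the count $d_\theta(i)$ is the same in $A$ and $A_S$. For $i\notin S$, it is at least $|S|+1$. The two matrices thus have identical shortlists for all $m\le|S|$.

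In both matrices $T(g,|S|)=S$, so $|S|$ is $g$-admissible. By Step 1, their lotteries agree and are supported on $S$. Members of $S$ therefore keep their scores, and outsiders score at most $-g$. Since $p^\top Ap=0$, some member of $S$ has a nonnegative score. This proves (i).

**Step 3 (exclude models that are not kings).** Suppose $i$ is not a $k$-king. Let $N_t$ be the set of models that $i$ cannot reach in at most $t$ steps, so $N_1\supseteq\dots\supseteq N_k\ne\varnothing$. Since $R^{k-1}\ge M$, some $t\in[k-1]$ satisfies $|N_t|\le R|N_{t+1}|$.

If $j\in N_{t+1}$ and $l\notin N_t$, there is no edge $l\to j$, so $A_{jl}\ge g$. Hence $N_{t+1}\subseteq T(g,|N_t|)$, and $m^\star=|N_t|$ is $g$-admissible.

On the other hand, $i$ loses to every member of $N_1$. Thus $d_\theta(i)\ge|N_1|+1>m^\star$ for all $\theta\in(0,g]$. Step 1 gives $p_i=0$, proving (ii).

**Step 4 (combine the sensitivities).** Separating the common weight of the two mixtures gives

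$$\|p(A)-p(B)\|_1\le\|w^A-w^B\|_1+\sum_a\min\{w_a^A,w_a^B\}\,\|q_a^A-q_a^B\|_1.$$

The sum runs over bands with both weights positive, and Lemma 2 applies to each of them. Since $\|u^A-u^B\|_\infty\le\varepsilon/(g-2h)$, Lemma 1 yields

$$L_p\le\frac\Lambda{g-2h}+\frac C{2h}=\frac{(\sqrt\Lambda+\sqrt C)^2}g.$$

This proves (iii). □

## C LOWER BOUNDS: STATEMENTS AND PROOFS

### C.1 Shared tools

**Symmetrization.** Replace a rule by the average of $\Pi^\top p(\Pi A\Pi^\top)$ over all permutation matrices $\Pi$. Its scores become the average of $\Pi^\top s(\Pi A\Pi^\top)$. This preserves efficiency and increases neither sensitivity, also when the domain is restricted to BT matrices. We may therefore assume that every permutation preserving $A$ preserves $p(A)$.

**Lemma 3 (Stable selection).** *Let $H=\lceil\log^2n\rceil$ and $\alpha\le1$. Let $m:\{0,\dots,H\}^n\to\mathbb R_{\ge0}^n$ satisfy $\sum_am_a\le1$ and*

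$$\sum_{a:\,u_a>0}m_a(u)-\sum_{a:\,u_a=0}m_a(u)\ge\alpha\qquad\text{whenever }\max_au_a=H.$$

*Then some $u,u'$ with $\|u-u'\|_\infty\le1$ satisfy*

$$H\|m(u)-m(u')\|_1\ge(\alpha-o(1))\log n,$$

*where $o(1)$ depends only on $n$ and vanishes as $n\to\infty$.*

*Proof.* We may assume $\alpha\ge0$ and $n$ large.

**Step 1 (draw a neighboring pair).** Put $\lambda=\log n-2\log\log n$, $r=e^{-\lambda/H}$, and

$$\eta=\frac{1-r}{1+r}=(1+o(1))\frac{\log n}{2H}.$$

Independently for each coordinate, draw a uniform sign $\xi_a$ and an independent $v_a\in\{-1,0,\dots,H-1\}$. The value $-1$ has relative weight $r/(1-r)$, and each $t\ge0$ has relative weight $r^t$.

If $v_a=-1$, set $u_a=u'_a=0$. Otherwise, set $(u_a,u'_a)=(v_a+1,v_a)$ when $\xi_a=1$, and $(v_a,v_a+1)$ when $\xi_a=-1$.

**Step 2 (compute the conditional signs).** Comparing the weights gives

$$\mathbb E[\xi_a\mid u]=\begin{cases}-\eta,&u_a=0,\\ \eta,&0<u_a<H,\\ 1,&u_a=H.\end{cases}$$

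The total weight is at most $1/\eta$, so $\Pr(u_a=H)\ge\eta e^{-\lambda}/2$. Since $n\eta e^{-\lambda}=\eta\log^2n\to\infty$, we have $\max_au_a=H$ with probability $1-o(1)$.

**Step 3 (test against the signs).** The pairs $(u,\xi)$ and $(u',-\xi)$ have the same law. Therefore

$$\mathbb E\|m(u)-m(u')\|_1\ge2\,\mathbb E\sum_a\xi_am_a(u)\ge2\eta\,\mathbb E\Big[\sum_{u_a>0}m_a(u)-\sum_{u_a=0}m_a(u)\Big].$$

The bracket is always at least $-1$, and is at least $\alpha$ with probability $1-o(1)$. Some pair therefore has distance at least $2\eta(\alpha-o(1))$. □

### C.2 Lotteries: proof of Theorem 3(i)

**Step 1 (build layers).** Put $b=\lceil\log\log M\rceil$, and let $n$ be the largest integer with $2b^n\le M$. Then $\log n=(1-o(1))\log\log M$. For $a\le n$, layer $a$ has $b^{a-1}$ models, and layer $n+1$ contains the rest. Each layer is at least $b$ times as large as its predecessor.

Take $H$ as in Lemma 3. For $u\in\{0,\dots,H\}^n$, let models in the same layer tie. If $i$ is in layer $a$ and $j$ is in layer $c>a$, set

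$$A(u)_{ij}=\frac gH\max_{a\le t<c}u_t.\tag{6}$$

Then $\|A(u)-A(u')\|_{\max}\le(g/H)\|u-u'\|_\infty$. Let $m_a(u)$ be the mass that the rule gives to layer $a$.

**Step 2 (merge adjacent layers).** If $u_a=0$, the models in layers $a$ and $a+1$ are interchangeable. Symmetry gives $m_a\le m_{a+1}/b$, and hence $\sum_{a:\,u_a=0}m_a\le1/b$.

**Step 3 (apply efficiency).** If $u_a=H$, the first $a$ layers form a $g$-dominant set, so $\sum_{c\le n}m_c\ge1-\delta$. Lemma 3 applies to $(m_1,\dots,m_n)$ with $\alpha=1-\delta-2/b$. For the pair it provides,

$$gL_p\ge H\|m(u)-m(u')\|_1\ge(1-\delta-o(1))\log\log M.\qquad\square$$

### C.3 BT inputs: proof of Theorem 3(ii)

Rating gaps add up, so changing many of them could move the matrix too far. We follow each adjustable gap with small gaps that absorb its change.

**Step 1 (assign ratings).** Keep $b$ as above. Let $n$ be the largest integer with $2b^{n(H+1)}\le M$, where $H=\lceil\log^2n\rceil$. Again $\log n=(1-o(1))\log\log M$.

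Take layers $(a,t)$, for $a\in[n]$ and $0\le t\le H$, in lexicographic order and with sizes $1,b,b^2,\dots$. A final layer contains the remaining models and has depth $n(H+1)$. The other layers have depths

$$\operatorname{depth}(a,t)=(a-1)(H+1)+\begin{cases}0,&t=0,\\ \max\{t,u_a\},&t\ge1.\end{cases}$$

Put $G=2\operatorname{artanh}g$, and give each model rating $-G/H$ times its depth. Changing every depth by at most one changes each margin by at most $G/H$. We may assume $GL_p\le\log n$, since otherwise the claim holds.

**Step 2 (bound the mass before small gaps).** Call a nonfinal layer *tight* if its successor is deeper by at most one. Move every tight layer in an odd position to the depth of its successor. In the resulting BT matrix, symmetry gives these layers total mass at most $1/b$. Their original mass is therefore at most $1/b+GL_p/H$.

The same argument applies to even positions. All tight layers together thus have mass at most

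$$\zeta:=2/b+2\log n/H=o(1).$$

**Step 3 (apply efficiency).** Let $m_a(u)$ be the mass of layer $(a,0)$. This layer is tight when $u_a=0$, and every layer $(a,t)$ with $t\ge1$ is always tight.

If $u_a=H$, a rating gap of $G$ follows layer $(a,0)$. The layers above that gap form a $g$-dominant set, so the nonfinal layers have mass at least $1-\delta$. Lemma 3 applies with $\alpha=1-\delta-2\zeta$ and gives $GL_p\ge(1-\delta-o(1))\log\log M$. □

### C.4 Scores: proof of Theorem 3(iii)

We add weak models whose scores measure the lottery. They must distinguish the layers while preserving the symmetry used when two layers merge.

**Step 1 (add probes).** Start with a set of models called *contenders* and a family $\mathcal F$ of $\{\pm1\}$-valued functions on them, closed under negation. For each $f\in\mathcal F$, add a *probe* whose margin against contender $v$ is

$$A_{fv}=-\frac{1+g}2+\frac{1-g}2f(v)\in\{-1,-g\}.$$

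Pad the pool to size $M$ with models that lose to every contender by $g$. All noncontenders tie with one another. Every lottery then satisfies

$$s_f-s_{-f}=(1-g)\sum_vp_vf(v).\tag{7}$$

**Step 2 (choose a symmetric family).** Let the contenders be the nonzero vectors of $\mathbb F_7^{n+1}$. A *flag* is a chain of subspaces $V_0\subset\dots\subset V_{n+1}$ with $\dim V_a=a$. Its layers $V_a\setminus V_{a-1}$ have sizes $6\cdot7^{a-1}$.

Let $\mathcal F$ contain every sign function that is constant on each layer of *some* flag. Every flag arises from an ordered basis, so $|\mathcal F|\le2^{n+1}7^{(n+1)^2}$. We can therefore fit all contenders and probes into the pool with $n=\Theta(\sqrt{\log M})$.

Fix one flag and define the margins among contenders by (6). Let $m_a(u)$ be the mass of its layer $a$.

**Step 3 (merge adjacent layers).** Every invertible linear map $\varphi$ permutes the contenders, and permutes the probes by $f\mapsto f\circ\varphi^{-1}$. If $u_a=0$ and $\varphi$ preserves every $V_c$ with $c\ne a$, this permutation preserves the entire margin matrix.

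These maps act transitively on $V_{a+1}\setminus V_{a-1}$. Indeed, any vector in that set can serve as the $a$-th vector of a basis adapted to the remaining subspaces. Symmetry therefore gives $m_a=m_{a+1}/7$ whenever $u_a=0$.

**Step 4 (read the change from a probe).** If $u_a=H$, the first $a$ layers are $g$-dominant in the whole pool. Lemma 3 thus applies with $\alpha=5/6-2/7=23/42$.

For the resulting pair $u,u'$, let $f$ equal, on each of the $n+1$ layers, the sign of that layer's change in mass. Use $+1$ when the change is zero. Then $f\in\mathcal F$. By (7), one of $s_f$ and $s_{-f}$ changes by at least $\frac{1-g}2\|m(u)-m(u')\|_1$. Since $g\le1/2$,

$$gL_s\ge\frac14\left(\frac{23}{42}-o(1)\right)\log n=\left(\frac{23}{336}-o(1)\right)\log\log M.$$

The claim follows because $23/336>1/16$. □

### C.5 Kings: proof of Theorem 4

**Step 1 (upper bounds).** Apply Theorem 2 with $R=M^{1/(k-1)}$. Then $C=O(1+\log M/k)$ and $L_p\le2(\Lambda+C)/g$. Together with $L_s\le1+L_p$, this gives the upper bounds in (i).

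Under the hypothesis of (ii), $C=o(\Lambda)$. Mixing the rule with the uniform lottery, with weight $\delta$ on the latter, multiplies $L_p$ by $1-\delta$. This gives the upper bound in (ii).

**Step 2 (use Smith efficiency).** King efficiency implies Smith efficiency. Theorem 3 therefore gives the lower bound in (ii) and the doubly logarithmic term in (i). It remains to prove a lower bound of order $\log M/(kg)$.

**Step 3 (build a cube).** Let $n=\lfloor\log_2M\rfloor-1$. Take contenders $y\in\{\pm1\}^n$, and add the $2n$ probes $y\mapsto\pm y_t$ and padding as in Appendix C.4. For $z\in\{\pm1\}^n$, put $x_y=(2kg/n)\langle z,y\rangle$. Define $A^z_{yy'}$ by clipping $x_y-x_{y'}$ to $[-g,g]$.

No edge leads from a noncontender to a contender. Along an edge between contenders, $x$ increases by less than $g$. A $k$-king must reach $z$, so it is a contender with $x_z-x_y<kg$. Equivalently, $\langle z,y\rangle>n/2$.

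**Step 4 (find a sensitive coordinate).** Put $\mu_t(z)=\sum_yp_y(A^z)y_t$. Efficiency with $\delta\le1/6$ gives

$$\sum_tz_t\mu_t(z)\ge\frac56\cdot\frac n2-\frac n6=\frac n4.$$

Let $z^t$ be $z$ with coordinate $t$ flipped. Averaging over uniform $z$ and $t$ gives

$$\mathbb E\big[z_t(\mu_t(z)-\mu_t(z^t))\big]=2\,\mathbb E[z_t\mu_t(z)]\ge\tfrac12.$$

For some $z$ and $t$, the two lotteries thus differ by at least $1/2$ in $\ell_1$. By (7), some probe score differs by at least $1/8$. Since $\|A^z-A^{z^t}\|_{\max}\le8kg/n$,

$$\min\{L_p,L_s\}\ge\frac n{64kg}.$$

Averaging this bound with those from Step 2 proves (i). □

### C.6 Condorcet winners alone

For the first row of Table 1, let $t_i(A)$ be $\min_{j\ne i}A_{ij}/g$ clipped to $[0,1]$. At most one $t_i$ is positive. Define

$$p(A)=\Big(1-\sum_it_i\Big)\frac{\mathbf 1}M+\sum_it_ie_i.$$

This gives all mass to a Condorcet winner with margin at least $g$.

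Let $\varepsilon=\|A-B\|_{\max}$. If $A$ and $B$ have different Condorcet winners $i$ and $j$, comparing their $(i,j)$ entries gives $t_i(A)+t_j(B)\le\varepsilon/g$. Otherwise, at most one coordinate of $t$ changes, by at most $\varepsilon/g$. In both cases $\|p(A)-p(B)\|_1\le2\varepsilon/g$.

Conversely, let two models beat all others by $g$, and change their mutual margin from $g$ to $-g$. Any rule with this guarantee moves by $2$ in $\ell_1$, while the matrix moves by $2g$. Hence $L_p\ge1/g$. □
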